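# Diffusion of eigenvalues under smooth deformation of a non-Hermitian Gaussian random matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The motion of individual eigenvalues of $J_1\cos\theta+J_2\sin\theta$ is studied, where $J_1$ and $J_2$ are independent $N\times N$ complex Ginibre matrices. Because eigenvector overlaps are large, these eigenvalues have speeds of order one. It is proved that their excursions nevertheless have diffusive size. For $N^{-\gamma}\le\theta\le2\pi$, with $\gamma<1/2$ fixed, all but an expected $o(N)$ eigenvalues have maximal displacement $\theta^{1/2}N^{-1/4+o(1)}$ up to angle $\theta$. The proof writes sums along a trajectory as Gaussian divergences, and splits these into parts that behave like forward and backward martingales.

## I. Introduction

Mehlig and Chalker [1] measured the sensitivity of non-Hermitian spectra by means of the family

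$$J(\theta)=J_1\cos\theta+J_2\sin\theta ,\tag{1}$$

with $J_1,J_2$ drawn independently from Ginibre's ensemble [2]. They found that the mean square velocity of an eigenvalue is $N^{-1}\langle O_{\alpha\alpha}\rangle$, where $O_{\alpha\beta}$ is the overlap matrix of left and right eigenvectors. This is of order one. During one period an eigenvalue therefore travels a distance comparable to the diameter of the spectrum, and in the complex plane no ordering holds it in place. How far does it get?

Much is now known about the velocities: the law of $O_{\alpha\alpha}$ has been found [3,4] and shown to be universal [5]. Correlations between spectra at nearby parameter values have been computed by replica methods [7], and a local limit has been constructed for determinants of random pencils [8]. These results concern angles of order $N^{-1/2}$, and two-time densities do not identify which eigenvalue went where. Level crossings of pencils are studied in [9], and eigenvalue trajectories in related families, largely numerically, in [10]. The closest rigorous result is that of Bourgade and Dubach [3] (see also [6]), who found a diffusive exponent when the matrix performs Brownian motion. There the eigenvalues are martingales up to a linear drift, because fresh noise is supplied at every instant. In (1) there is none. We know of no published bound for (1) that improves on the ballistic one.

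In this paper we determine the exponent for (1). Almost every eigenvalue has the range of a random walk making steps of length $N^{-1/2}$ at intervals $N^{-1/2}$. The difficulty is that a trajectory depends discontinuously on the matrices: whenever a level crossing passes through the path, two eigenvalues exchange their futures. We treat these discontinuities by a decomposition modelled on that of Lyons and Zheng for reversible diffusions [11]. The lower bound uses a divergence-free current, in the spirit of Thomson's principle and of lower bounds for tracer diffusion [12]. One estimate averages over lines, as in the theory of translation surfaces [13].

Section II states the theorem. Section III collects estimates for Ginibre's ensemble. Section IV introduces two vector fields, and Sec. V bounds their divergences. The theorem is deduced in Sec. VI, and Secs. VII and VIII discuss it.

## II. Formulation of the problem

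### A. Ensemble and result

The entries of $J_1,J_2$ are independent centred complex Gaussians of variance $1/N$. Almost surely $J(\theta)$ has simple spectrum for all real $\theta$ (see below), so its eigenvalues $\lambda_\alpha(\theta)$ can be followed continuously. Put

$$\Delta_\alpha(\theta)=\max_{0\le\theta'\le\theta}|\lambda_\alpha(\theta')-\lambda_\alpha(0)| .$$

**Theorem.** *Fix $\gamma<1/2$ and $\epsilon>0$, and let $\theta=\theta_N\in[N^{-\gamma},2\pi]$. Then, as $N\to\infty$,*

$$\frac1N\,\mathbb E\,\#\Big\{\alpha:\ N^{-\epsilon}\le\frac{\Delta_\alpha(\theta)}{\theta^{1/2}N^{-1/4}}\le N^{\epsilon}\Big\}\longrightarrow1 .$$

### B. Microscopic coordinates

Let $G_i=\sqrt NJ_i$ and $\mathbf G=(G_1,G_2)$. For complex $w$ define

$$G(w)=G_1\cos\tfrac w{\sqrt N}+G_2\sin\tfrac w{\sqrt N},\qquad G'(w)=\sqrt N\,\partial_wG(w),\qquad M(z,w)=\sqrt N\,(G(w)-z).$$

For real $s$, the matrices $G(s)$ and $G'(s)$ are independent. A *trajectory* is $\zeta(s)=\sqrt N\lambda_\alpha(s/\sqrt N)$; it lies on the curve $\det M=0$. Write $(B,B')=\operatorname{Tr}B^\dagger B'$. Where $M$ has corank one, let $l,r$ be its unit left and right null vectors, and set

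$$n=lr^\dagger,\qquad g=\sqrt N\,l^\dagger r,\qquad g'=(n,G').$$

Then $\dot\zeta=g'/g$ and $|g|^{-2}=O_{\alpha\alpha}/N$. No field constructed below depends on the phase of $n$.

An *exceptional point* is a solution of $\det M=\partial_z\det M=0$. Equivalently, it is a unit vector $x\in\mathbb C^2$ together with a double eigenvalue $z$ of $x_1G_1+x_2G_2$, up to a common phase. There are $N(N-1)$ of them. The group $SU(2)$ acts on $\mathbf G$, preserves its law, and rotates the sphere of directions $x$, on which real $w$ is a great circle. Hence almost surely no exceptional point has real $w$. We measure distances between exceptional points by $\sqrt N|x-x'|+|z-z'|$, minimized over the phase.

### C. Vector fields and walls

We identify a variation $\delta\mathbf G$ with the function $Y(w)=\sqrt N\,\delta G(w)$, and write $D_Y$ for the derivative along it. For a matrix $B$ put

$$(\mathsf C_sB)(w)=\cos\tfrac{w-s}{\sqrt N}\,B,\qquad(\mathsf S_sB)(w)=\sqrt N\sin\tfrac{w-s}{\sqrt N}\,B .$$

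The first changes $M(\cdot,s)$ by $B$ and fixes $G'(s)$. The second changes $G'(s)$ by $B$ and fixes $G(s)$. The Gaussian divergence is

$$\operatorname{div}Y=2\operatorname{Re}\operatorname{div}'Y,\qquad \operatorname{div}'Y=\sum_a(\partial/\partial G_a-\overline G_a)\,\delta G_a ,$$

where $a$ runs over all entries. Perturbation theory gives $D_Y\zeta(s)=(n,Y(s))/g$, and at an exceptional point

$$D_Yw=-(n,Y(w))/g' .\tag{2}$$

A trajectory on $[0,T]$ is a smooth function of $\mathbf G$ except on *walls*, the real hypersurfaces on which it meets an exceptional point. If the trajectory is labelled at time $0$, its past is continuous across a wall and its future jumps. If it is labelled at time $T$, the reverse holds.

Fix small $\kappa,\varepsilon>0$ and put $L=N^\varepsilon$. We write $A\lesssim B$ if $A\le L^CB$ for large $N$, with an absolute constant $C$, and we put $[x]=1+|x|$. *Overwhelming* probability means at least $1-N^{-D}$ for every $D$. The cutoff $\chi$ is smooth and even, takes values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$, and is supported in $(-1,1)$. The *bulk* consists of the points $p=(z,w)$ with $|z|\le(1-\kappa)\sqrt N$, $|\operatorname{Re}w|\le\sqrt N$ and $|\operatorname{Im}w|\le1$.

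## III. Estimates for Ginibre's ensemble

### A. Local norms and decay of overlaps

Let $P_p=(1+MM^\dagger)^{-1/4}$ and $Q_p=(1+M^\dagger M)^{-1/4}$ at $p$. With $\|\cdot\|_2$ the Hilbert–Schmidt norm, define

$$\|B\|_p=\|P_pBQ_p\|_2,\qquad\|B\|_w=\sup_{z,z'}\|P_{(z,w)}BQ_{(z',w)}\|_2,\qquad|Y|_w=\|Y(w)\|_w+\|\partial_wY(w)\|_w ,$$

the supremum being over the bulk. Define $|Y|_p$ likewise. Stars denote dual norms; thus $\|n\|_p^*=1$. Let $s_1\le s_2\le\dots$ be the singular values of $M$. A *test circle* is a circle in the bulk of the $z$-plane with centre in $\mathbb Z+i\mathbb Z$ and integer radius between $3$ and $L$.

**Lemma 1.** *With overwhelming probability, $\|G_i\|\le3\sqrt N$ and the following hold throughout the bulk.*

*(a) $\operatorname{Tr}P_p^2$, $s_3$, $\|\partial_zM\|_p$ and $\|G'(w)\|_w$ are at most $L^{1/10}$.*

*(b) $\|P_pP_{p'}\|$ and $\|Q_pQ_{p'}\|$ are at most $L/[w-w']$.*

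*(c) For real $w$, every lattice point farther than $L$ from the boundary of the bulk is the centre of a test circle on which $\|M^{-1}\|_2\le L$.*

*(d) For real $w$, a test circle on which $\|M^{-1}\|_2\le L^2$ encloses at most $L^3$ eigenvalues. The orthogonal projections $\Pi_R,\Pi_L$ on the spans of their right and left eigenvectors satisfy $\|P_{(z,w)}\Pi_R\|+\|\Pi_LQ_{(z,w)}\|\le L^3N^{-1/2}$.*

*Proof.* Up to constant factors, these statements are stable under changes of $p,p',\mathbf G$ by $N^{-10}$. So it suffices to treat fixed points. We use two published facts. For every $\xi>0$, with overwhelming probability,

$$j/C\le s_j\le Cj\quad(j\ge N^\xi),\qquad|u_i^\dagger v_j|\le N^{\xi-1/2}+C\delta_{ij}\,j/N\quad(i,j\le N/C),\tag{3}$$

where $u_j,v_j$ are the unit singular vectors of $M$. The first follows from the local law [6,14]. The second is Theorem 2.2 of [6] with $B=1$; the diagonal term there is smooth and vanishes at the origin.

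(a) The first three bounds follow from (3). In the third, indices above $N/C$ are handled by $\sum_j|u_i^\dagger v_j|^2=1$. The matrix $G'(w)$ is the sum of a Gaussian matrix independent of $G(w)$ and a multiple $O(N^{-1/2})$ of $G(w)$, which gives the fourth.

(b) Let $\Pi$ project on some rows $x$ of $M$, and let $M'$ consist of the other rows. Then

$$\Pi(\eta^2+MM^\dagger)^{-1}\Pi=\eta^{-2}\big[1+x(\eta^2+M'^\dagger M')^{-1}x^\dagger\big]^{-1}.\tag{4}$$

Condition on $G(w')$, with $|w-w'|\ge1$. The entries of $M(p)$ are then independent Gaussians with variance of order $|w-w'|^2$. Apply (4) to a single row $e^\dagger M$, where $e$ is a left singular vector of $M(p')$. For $1\le\eta\le N^{1-\xi}$, by (3), $M'$ has at least $N^\xi\eta$ singular values below $CN^\xi\eta$. Hence (4) is at most $CN^\xi/(\eta|w-w'|^2)$ with overwhelming probability. For larger $\eta$ use the bound $\eta^{-2}$. Since $P_p^2=\frac2\pi\int_0^\infty(1+\eta^2+MM^\dagger)^{-1}d\eta$, we obtain $e^\dagger P_p^2e\le N^{2\xi}|w-w'|^{-2}$. Summing over $e$ bounds $\operatorname{Tr}P_p^2P_{p'}^2$. The bound for $Q$ is symmetric.

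(d) The $m$-point densities of the eigenvalues are at most $\pi^{-m}$, which gives the count. Take a Schur form of $G$ with the enclosed eigenvalues first. Its entries above the diagonal are independent Gaussians [2]. Apply (4) with $\Pi=\Pi_R$, using $L^4\eta$ singular values of the lower block. This gives the bound $CL^4/(N\eta)$, and we integrate as before. The case of $\Pi_L$ is symmetric.

(c) Put $S(z)=1+N\|M^{-1}\|_2^2$. Adding to the Schur form a column with eigenvalue $\zeta$ multiplies $S(z)$ by $1+\omega|z-\zeta|^{-2}$, where $\omega\ge0$ has conditional mean $1$ and bounded moments. For a determinantal process with Hermitian kernel and density $\rho$, and for $f\ge0$,

$$\mathbb E\prod_\alpha(1+f(\zeta_\alpha))\le\exp\int f\rho.\tag{5}$$

Here $\rho\le1/\pi$ and $\int\rho=N$. For $m$ points at mutual distances at least $1$, these facts give $\mathbb E\prod_iS(z_i)^{3/4}\le C_mN^{3m/4}$. The probability that $\|M^{-1}\|_2>L/2$ at all $m$ points is therefore at most $C_mL^{-3m/2}$.

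By the resolvent identity and (a), the function $(1+\|M^{-1}\|_2)^{-1}$ is $CL^{1/10}$-Lipschitz in $p$. So each of $m$ concentric circles can be replaced by a net of $C_mL^{11/10}$ points. All $m$ circles fail with probability at most $C_mL^{-2m/5}$, and $m$ is arbitrary. ∎

Part (b) gives the locality on which the argument rests:

$$|\mathsf C_sB|_w\lesssim[w-s]^{-2}\|B\|_s^*,\qquad|\mathsf S_sB|_w\lesssim[w-s]^{-1}\|B\|_s^* .\tag{6}$$

The same holds with $\|B\|^*_{w'}$ on the right whenever $|w'-s|\le1$.

For a quantity $\phi$ attached to a point at time $w$, we write $|D^m\phi|\lesssim A$ if $|D_{Y_1}\cdots D_{Y_m}\phi|\lesssim A\prod|Y_i|_w$ for constant $Y_i$. Matrices $\phi$ are measured in $\|\cdot\|_w^*$. Norms are frozen at the configuration where the derivative is taken.

We also use a *trace rule*. Suppose that $B\mapsto D_{\mathsf C_sB}\phi$ is a superposition of maps $P\,\mathcal T(PBQ)\,Q$, with linear maps $\mathcal T$ of total norm $A$; the factors $P,Q$ may be taken at different points. Since $\operatorname{Tr}P^2=\operatorname{Tr}Q^2\le L$ and $\|G\|\le C\sqrt N$,

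$$|\operatorname{div}'\mathsf C_s\phi|\lesssim A+\|\phi\|^* .\tag{7}$$

Derivatives of the divergence are bounded in the same way.

### B. Lengths and numbers of exceptional points

Let $\mathcal E$ be the event of Lemma 1, and put

$$\Theta_0(\mathbf G)=\big(1-N^{11}\operatorname{dist}(\mathbf G,\mathcal E)\big)_+\prod_s\prod_{\alpha<\beta}\big[1-\chi(e^L|\zeta_\alpha(s)-\zeta_\beta(s)|)\big],$$

where $s$ runs over $L^{-3}\mathbb Z\cap[-\sqrt N,\sqrt N]$. Let $\Theta(\mathbf G)$ be the product of $\Theta_0(u\mathbf G)$ over an $N^{-2}$-net of $u\in SU(2)$ containing the identity.

At a fixed time, a gap smaller than $x$ has probability at most $CNx^4$. Also $\mathbb E\sum_\alpha O_{\alpha\alpha}\le N^2$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E(1-\Theta)+\mathbb E|\nabla\Theta|\le N^{-D}\quad\text{for every }D.\tag{8}$$

On the support of $\Theta$, Lemma 1 holds with its bounds doubled. From now on we work there.

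**Lemma 2.** *In the region $|z|\le(1-\frac32\kappa)\sqrt N$, a trajectory has length $\lesssim1$ in each unit interval of $|s|\le\sqrt N$. Every ball of radius one in this region, at any direction $x$, contains $\lesssim1$ exceptional points.*

*Proof.* At a grid time $s_0$, take a circle from Lemma 1(c). By the Lipschitz bound in that proof, it is free of eigenvalues for $|w-s_0|\le L^{-2}$. Let $\zeta_1,\dots,\zeta_m$ be the enclosed eigenvalues, so $m\lesssim1$.

The function $\prod_{i<j}(\zeta_i-\zeta_j)^2$ is holomorphic in $w$ and bounded by $(2L)^{m^2}$. At $s_0$ its modulus is at least $e^{-2Lm^2}$. Jensen's formula bounds the number of its zeros in $|w-s_0|\le2L^{-3}$. The rotations in $\Theta$ extend this count to the whole sphere.

For real $t$, the holomorphic function $\prod_{i,j}(\zeta_i(w)+\overline{\zeta_j(\bar w)}-2t)$ vanishes at real $w$ whenever some $\operatorname{Re}\zeta_i(w)=t$. Apply Jensen's formula and integrate over $t$. Since the logarithm is locally integrable, the total variation of $\operatorname{Re}\zeta_i$ on $|s-s_0|\le L^{-3}$ is at most $CLm^2$. The imaginary part is treated likewise. ∎

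### C. Near-degeneracies

On the curve, put $\mathcal N=\det(1+MM^\dagger)^{1/2}$ and

$$a=\frac{|\partial_z\det M|}{\mathcal N},\qquad b=\frac{|\partial_z^2\det M|}{\mathcal N},\qquad c=\frac{|\partial_w\det M|}{\mathcal N}.$$

We use $b$ and $c$ only at exceptional points. They are defined on the whole sphere by rotating the point to $w=0$. In the strip $|\operatorname{Im}w|\le1$ the two definitions agree up to bounded factors.

**Lemma 3.** *(a) For $q<4$ and real $s$, $\mathbb E\sum_\alpha a(\zeta_\alpha(s),s)^{-q}\le C_qN$.*

*(b) The exceptional points with $|z|\le\sqrt N$ and $s_3\le L$, weighted by $(bc)^{-3}$, have intensity at most $CLN$ per unit area in $w$.*

*Proof.* Move $\nu=1$ or $2$ eigenvalues, all equal to $z$, to the top of a partial Schur form. The lower block $G''$ is then Gaussian with the weight $|\det(G''-z)|^{2\nu}$. The entries above the diagonal in the top rows are independent Gaussians. Let $\sigma_j$ be the singular values of $M''=\sqrt N(G''-z)$, and put $\Lambda=\prod_{j\ge2}(1+\sigma_j^{-2})$. We claim that

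$$\mathbb E\big[(1+\sigma_1^{-2})^p\Lambda^{\nu+2}\big]\le C_p\qquad(p<\nu+1).\tag{9}$$

The density of the $\sigma_j$ is the Laguerre density of index $\nu$, multiplied by the Haar average of $\exp(-2\operatorname{Re}\bar z\operatorname{Tr}U\operatorname{diag}(\sigma)/\sqrt N)$. This factor is even and convex in each $\sigma_j$, hence increasing. The Laguerre density is multivariate totally positive on the ordered sector. By the FKG inequality [15] we may therefore take $z=0$ (compare [16]). By the same property, given $\sigma_1$, the other values dominate those of the Laguerre ensemble of index $\nu+2$.

For index $\nu$, the sum $\sum\sigma_j^{-2}$ is at most an average of inverse Gamma$(\nu+1)$ variables. So its moments of order below $\nu+1$ are bounded. This controls $\sigma_1$. Combined with (5) at index $\nu+2$, it also controls $\Lambda^{\nu+2}$, and (9) follows.

For $\nu=1$, let $t_j$ be the components of the top row in the singular basis of $M''$. Then

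$$a^{-2}=(1+\sigma_1^{-2})\,\Lambda\,\Big(N^{-1}+\sum_j\frac{|t_j|^2}{1+\sigma_j^2}\Big).$$

The conditional moments of the last factor are bounded by powers of $2+\log\Lambda$. So (9) gives (a).

For (b), apply the Kac–Rice formula to $(\zeta_1-\zeta_2)^2$ at $w=0$. We have $|\zeta_1-\zeta_2|^2d^2\zeta_1d^2\zeta_2\propto d^2z\,d^2(\zeta_1-\zeta_2)^2$, and the two-point density is at most $C|\zeta_1-\zeta_2|^2$. So the required intensity is at most $CN$ times the $\nu=2$ expectation of $(c/b)^2(bc)^{-3}=b^{-6}\,(b/c)$.

Let $\beta$ be the $(1,2)$ entry of the Schur form and $t$ the rest of its second row. Then

$$c/b=\tfrac12|\beta\omega|\big(N^{-1}+\|tM''^{-1}\|^2\big)^{1/2}\ge|\beta\omega t_1|/(2\sigma_1),$$

where $\omega$ is a standard Gaussian coming from $G'$. By Hadamard's inequality, $b^{-2}$ is at most $(1+\sigma_1^{-2})\Lambda$ times two factors like the last one in $a^{-2}$, with $|\beta|^2$ added. Finally $\sigma_1\le s_3\le L$. Integrating out the Gaussians leaves $CL\,\mathbb E[(1+\sigma_1^{-2})^{5/2}\Lambda^4]$, which is bounded by (9). ∎

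### D. Local structure of the curve

At a bulk point $p$ of the curve define

$$f_p(B)=\det\big(P(M+B)Q\big)\,e^{-(PMQ,\,PBQ)} .$$

From $|\det H|^2\le\exp(\|H\|_2^2-N)$ and $\|PMQ\|\le1$ we get $|f_p(B)|\le e^{\|B\|_p^2/2}$. Put

$$F(z,w,Y)=f_p\big(M(z,w)+Y(w)-M(p)\big),$$

and let $A$ be the gradient of $f_p$ at the same argument. By Cauchy's inequalities, on a ball of radius $1/L$ the functions $F$, $A$ and their first three derivatives are bounded by some $K=L^C$. Here $Y$ is measured by $|Y|_p$ and $A$ by $\|\cdot\|_p^*$. On the curve $A$ is a multiple of $\bar n$, and we use it to fix the phase of $n$ locally. At $p$ its norm $\alpha\le K$ satisfies $a=\alpha|g|\le L\alpha$ and $c=\alpha|g'|\le L\alpha$.

**Lemma 4.** *(a) Along a trajectory, $|D^m\zeta|+|D^mn|\lesssim a^{1-2m}$ for $m=1,2$. Any $D$ may be replaced by $\partial_s$.*

*(b) Let $p_k=(z_k,w_k)$ be a bulk exceptional point with $b_kc_k>0$. Put $\tau_k=K^{-10}b_k^3c_k$ and*

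$$U_k=\{|z-z_k|<K^{-3}b_k,\ |w-w_k|<4\tau_k\}.$$

*In $U_k$ the curve is a two-sheeted cover of the $w$-disc, branched only at $p_k$, and is parametrized by $u=\sqrt{(w-w_k)/\tau_k}$. For $m=1,2$ we have $|D^mw_k|\lesssim\tau_k(c_k\tau_k)^{-m}$. The $m$-th derivatives of $\log b_k$ and $\log c_k$ are $\lesssim(c_k\tau_k)^{-m}$. So are those of $z$, $n$ and their $u$-derivatives at fixed $|u|\le3/2$.*

*Proof.* (a) Implicit differentiation gives $|D\zeta|\lesssim\alpha/a$ and $|D^2\zeta|\lesssim\alpha^2/a^3$. Insert these into $\bar n=A/\|A\|_2$.

(b) Drop the index $k$ and let $|Y|_p\le K^{-2}c\tau$. On $|z-z_k|=K^{-3}b$ we have $|F(z,w_k,0)|\ge K^{-6}b^3/3$, while $F$ changes by at most $5K\tau$ over the box. Rouché's theorem gives two sheets.

Throughout the box $|F_{zz}|$ is close to $b$. So $F_z$ has a single zero $z(w)$, and $|z(w)-z_k|\le CK\tau/b$. The derivative of $F(z(w),w,Y)$ in $w$ is $F_w$, which changes by a relative amount $O(K^{-6})$. Hence there is exactly one exceptional point, and it lies within $C\tau/K$ of $w_k$.

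On the curve in the box, $|z-z_k|\le CK^{-5}bc$. So $A$, $F_{zz}$ and $F_w$ change there by small relative amounts. All these functions are holomorphic in $(u,Y)$, and Cauchy's inequalities give the bounds. The normalization of $b$ and $c$ causes no loss: the first derivative of $\log\mathcal N$ cancels the exponential in $f_p$, and its second derivative is bounded in $\|\cdot\|_p$. ∎

## IV. Two vector fields

Let $T$ be an integer with $10\le T\le T_0=L^{-C_0}\sqrt N$, where $C_0$ is large. Let $\psi_j(s)=\psi_0(s-j)$ be a smooth nonnegative partition of unity with $\psi_0$ supported in $[-1,1]$, and put $\psi=\sum_{j=2}^{T-2}\psi_j$. Let $h(z)$ be real and supported in $|z|\le(1-3\kappa)\sqrt N$, with $h$ and its first three derivatives bounded by a constant.

All fields below vanish for trajectories that miss the support of $h$. By Lemma 2, the other trajectories stay in $|z|\le(1-2\kappa)\sqrt N$ during $[0,T]$.

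### A. A field for the displacement

The field $\mathsf S_s(ig'n)$ rotates the phase of the Gaussian coordinate $g'$ and fixes $G(s)$. It has zero divergence, and it changes $\dot\zeta$ at the rate $i\dot\zeta$. Therefore

$$X^{(1)}=\int\psi\,h(\zeta)\,\mathsf S_s(ig'n)\,d\operatorname{Im}\zeta\quad\text{has}\quad\operatorname{div}X^{(1)}=\int\psi\,h(\zeta)\operatorname{Re}\dot\zeta\,ds .\tag{10}$$

### B. A current that transports the eigenvalue

The matrix $\mathcal P=n/\bar g$ is the adjoint of the spectral projection, divided by $\sqrt N$. It is antiholomorphic in $\mathbf G$, so

$$\operatorname{div}'\mathsf C_s\mathcal P=-\bar\zeta/N .\tag{11}$$

This field is nearly divergence-free and moves $\zeta$ at the rate $O_{\alpha\alpha}/N$, but it is unbounded. We replace it by a bounded one.

For a test circle $\mathcal C$ with centre $z_{\mathcal C}$, put $\Pi_{\mathcal C}B=\Pi_LB\Pi_R$. Give it the weight

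$$\chi(|z-z_{\mathcal C}|/2)\prod_{z'}\chi\big(\|M(z',s)^{-1}\|_2/4L\big),$$

where $z'$ runs over an $L^{-2}$-net of $\mathcal C$. By Lemma 1(c) these weights have sum at least $1$. Let $\omega_{\mathcal C}(z,G)$ be the normalized weights, and put $\Pi=\sum_{\mathcal C}\omega_{\mathcal C}\Pi_{\mathcal C}$.

If $M$ is changed by $B$, the right invariant subspace of $\mathcal C$ becomes the range of

$$V(B)=-\frac1{2\pi i}\oint_{\mathcal C}\sqrt N\,(M+B)^{-1}\Pi_R\,dz ,$$

and $\Pi_R$ becomes $V(V^\dagger V)^{-1}V^\dagger$. By Lemma 1(d) and the Neumann series, $V(B)=\oint Q_{(z,s)}H_z(B)\,dz$, where $H_z$ depends holomorphically on $PBQ$ and $\|H_z\|_2\lesssim1$ for $\|B\|_s\le L^{-3}$. The same holds on the left. Thus $\Pi$, and each of its derivatives in $z$ and $\mathbf G$, has norm $\lesssim1$ as a map from $\|\cdot\|_s$ to $\|\cdot\|_s^*$, and has the form required in (7).

Set $z=\zeta(s)$, and define a matrix $E$ by

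$$\operatorname{div}'\mathsf C_s(\Pi B)=(E,B)\quad\text{for constant }B.$$

Each $\Pi_{\mathcal C}$ that occurs is an orthogonal projection fixing $n$. Differentiation through $\zeta$ therefore contributes $D_{\mathsf C_sB}\zeta\cdot\partial_z\sum\omega_{\mathcal C}=0$ to this divergence. Hence $E$ is a smooth function of $(z,\mathbf G)$ evaluated at $z=\zeta$. By (7), $\|E\|_s^*$ and the derivatives of this function are $\lesssim1$.

Since $\Pi\mathcal P=\mathcal P$ and $\mathcal P$ is antiholomorphic, (11) gives $(E,\mathcal P)=-\bar\zeta/N$. With $v=\dot\zeta=g'/g$, which is holomorphic in $\mathbf G$,

$$\operatorname{div}'\big(\bar v\,\mathsf C_s\Pi G'\big)=\bar v\,(E,G'),\qquad \operatorname{div}'\big(v\,\mathsf S_sE\big)=\overline{(E,\mathcal P)}-\overline{\bar v\,(E,G')} .$$

The sum of these two fields has divergence $-2\operatorname{Re}\zeta/N$, and it moves $\zeta(s)$ at the rate $|v|^2$. Consequently

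$$X^{(2)}=\int\psi\,h(\zeta)\big[\mathsf C_s(\Pi G')\,d\bar\zeta+\mathsf S_s(E)\,d\zeta\big]$$

satisfies

$$\operatorname{div}X^{(2)}=\int\psi\Big[\frac{\partial h}{\partial\operatorname{Re}z}\,|\dot\zeta|^2-\frac{2h\operatorname{Re}\zeta}N\Big]ds .\tag{12}$$

Both fields are finite sums of line integrals $\int\psi\,\mathsf K_s\phi\,d\eta$, with $\mathsf K=\mathsf C$ or $\mathsf S$ and $\eta=\operatorname{Re}\zeta$ or $\operatorname{Im}\zeta$. In each case $\|\phi\|^*\lesssim1$, and $\phi$ obeys the bounds stated for $n$ in Lemma 4. At complex $w$ we evaluate $\psi$, $\mathsf K$, $G'$, $\Pi$ and $E$ at $\operatorname{Re}w$.

## V. Fluctuations of divergences

For a function $f$ of $\mathbf G$ and a trajectory, write $\langle f\rangle=N^{-1}\mathbb E\,\Theta\sum_\alpha f(\mathbf G,\alpha)$. Divergences are taken pointwise, off the walls.

**Proposition 5.** *For $X=X^{(1)}$ or $X^{(2)}$,* $\ \big\langle\min(|\operatorname{div}X|^2,N^2)\big\rangle\lesssim T$.

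If there were no walls, this would follow from integration by parts and (6). We write $X$ as a sum of fields that can each be integrated by parts against functions of the past, or against functions of the future.

### A. Fields with prescribed flux through the walls

Write $w_k=x_k+iy_k$ and $1/t_k=1/\tau_k+1/x_k+1/(T-x_k)$. Call $p_k$ *active* for a trajectory if $0<x_k<T$, $|y_k|\le t_k$ and $(\zeta(x_k),x_k)\in U_k$. By Lemma 2 there are $\lesssim1$ active points per unit time. Distinct active points satisfy

$$|w_k-w_{k'}|\ge\max(\tau_k,\tau_{k'}).\tag{13}$$

Indeed, suppose that $\tau_{k'}\le\tau_k$ and $|w_k-w_{k'}|<\tau_k$. The trajectory then lies in both boxes at time $x_{k'}$. Its vertical continuation to $w_{k'}$ stays in both and ends at $p_{k'}$, contradicting Lemma 4(b).

Let $\ell=L^{C_1}$ with $C_1$ large. For active points put $\chi_k=\chi(y_k/t_k)$ and

$$\pi_k=\chi_k\prod_{k'\ne k}\Big[1-\chi_{k'}\,\chi\Big(\frac{x_k-x_{k'}}{2\ell}\Big)\frac{y_k^2}{y_k^2+y_{k'}^2}\Big].$$

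On the wall $y_k=0$ we have $\pi_k=1$, while $\pi_{k'}=0$ for every other $k'$ with $|x_k-x_{k'}|\le\ell$.

Put $\nu_k=\mathsf C_{x_k}n_k$ and $\mathsf F_k(Y)=(n_k,Y(x_k))$. By (2), $\mathsf F_k(Y)$ determines the component of $Y$ normal to that wall. Define

$$\mathcal K_{kk'}=\Big[1-\chi\Big(\frac{x_k-x_{k'}}\ell\Big)\Big]\pi_{k'}\,\mathsf F_k(\nu_{k'}),\qquad Z[q]=\sum_k\pi_k\big((1+\mathcal K)^{-1}q\big)_k\,\nu_k .$$

By (6), $|\mathcal K_{kk'}|\lesssim[x_k-x_{k'}]^{-2}$, and it vanishes for $|x_k-x_{k'}|\le\ell/2$. For large $C_1$ the Neumann series converges, with $|(\mathcal K^m)_{kk'}|\lesssim2^{-m}[x_k-x_{k'}]^{-2}$. By construction,

$$\mathsf F_k(Z[q])=q_k\quad\text{on the wall }y_k=0 .\tag{14}$$

### B. Decomposition into three families

Let $X_j$ be $X$ with $\psi$ replaced by $\psi_j$ for $2\le j\le T-2$, and zero otherwise. Write $X=\int dX$. For an active point define

$$q_k^+(X)=\mathsf F_k\Big[\int_{s<x_k}\Big(1-\chi\Big(\frac{s-x_k}{\tau_k}\Big)\Big)dX(s)+\int_{-\tau_k}^0\chi\Big(\frac t{\tau_k}\Big)\,dX(w_k+t)\Big].\tag{15}$$

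The second integral is taken on the sheet of the incoming trajectory. Define $q_k^-(X)$ symmetrically from the outgoing trajectory. On the wall, $q_k^+$ is the flux of the part of $X$ generated before time $x_k$, and $q_k^++q_k^-=\mathsf F_k(X)$. For $0\le j\le T$ put

$$Y_j^\pm=Z\big[\psi_j(x_k)\,q_k^\pm(X)\big],\qquad Y_j^0=X_j-Z\big[q^+(X_j)+q^-(X_j)\big].$$

Then $X=\sum_j(Y_j^0+Y_j^++Y_j^-)$. By (6) and Lemma 2,

$$|Y_j^\sigma|_w\lesssim[w-j]^{-1}\qquad(\sigma=0,\pm).\tag{16}$$

By (14), these fields have the following properties.

- $Y_j^0$ is tangent to every wall.
- $Y_j^+$ is tangent to every wall with $|x_k-j|\ge1$. On the remaining walls its flux depends only on the past. So its normal component is continuous when trajectories are labelled at time $0$.
- $Y_j^-$ has the same properties with time reversed.

### C. Derivative bounds

Put $f_j^\sigma=\operatorname{div}Y_j^\sigma$. These functions are slightly too singular to be differentiated under the average, so we regularize them. Let $\delta=N^{-C_2}$, with $C_2$ large. Let $\eta^\delta$ and $\zeta^\delta$ be convolutions in time with a smooth probability kernel supported in $[-\delta,\delta]$. Define $\hat f_j^\sigma$ by three changes.

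1. Replace $\eta$ by $\eta^\delta$ in the first integral of (15), and $\dot\zeta$ by $\dot\zeta^\delta$ in the formulas (10) and (12) for $\operatorname{div}X_j$.
2. Multiply each $\chi_k$ by $1-\chi(t_k/\sqrt\delta)$.
3. Add $\delta^2$ to each denominator $y_k^2+y_{k'}^2$.

For an integer $i$ put

$$\Gamma_i^2=1+\delta^{-\varepsilon}\int a^{-4+\varepsilon}ds+\sum_k\frac1{(c_kt_k)^2}+\sum_{k\ne k'}\frac{c_k^{-2}}{y_k^2+y_{k'}^2+\delta^2}.$$

The integral and sums run over times within $4\ell$ of $i$, and over active points with $t_k\ge\sqrt\delta/2$.

Each regularized ingredient located near time $i$ has first derivatives $\lesssim\Gamma_i$ and second derivatives $\lesssim\Gamma_i^2$, relative to its bound. For $\pi_k$, $n_k$ and $x_k$ this follows from Lemma 4(b). It follows from the same lemma for the second integral in (15), written in the variable $u$.

The first integral has the form $I=\int\varphi\,d\eta^\delta$, with $\varphi$ compactly supported in time. Integration by parts gives

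$$DI=\int\big(D\varphi\,\dot\eta^\delta-\dot\varphi\,D\eta^\delta\big)ds ,$$

and $D^2I$ consists of the terms $D^2\varphi\,\dot\eta^\delta$, $D\varphi\,D\dot\eta^\delta$ and $\dot\varphi\,D^2\eta^\delta$. Derivatives falling on $n_k$, $x_k$ or the cutoff are controlled by Lemmas 2 and 4(b).

For the other terms, Lemma 4(a) gives homogeneous bounds of degree $2$ in $a^{-1}$ for $DI$, and of degree $4$ for $D^2I$. In each term, one time derivative can be moved onto the kernel. This lowers the degree at the cost of a factor $\delta^{-1}$. Interpolating between the two bounds, by Hölder's and Young's inequalities, gives

$$|DI|\lesssim\delta^{-\varepsilon/2}\int a^{-2+\varepsilon/2},\qquad|D^2I|\lesssim\delta^{-\varepsilon}\int a^{-4+\varepsilon}.$$

The same argument bounds the regularized $\operatorname{div}X_j$ by $\Gamma_j$, and its derivative by $\Gamma_j^2$.

**Lemma 6.** *We have $\langle\Gamma_i^2\rangle\lesssim1$. If $C_2$ is large, then $\langle|f_j^\sigma-\hat f_j^\sigma|\rangle\le N^{-10}$.*

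*Proof.* The integral in $\Gamma_i^2$ is bounded by Lemma 3(a), since $\delta^{-\varepsilon}=L^{C_2}$.

An exceptional point is active for at most two trajectories, and the law of its marks does not depend on its position. Integrating $(c_kt_k)^{-2}$ over $|y_k|\le t_k$ gives $2c_k^{-2}/t_k$. We have $c_k^{-2}/\tau_k\lesssim(b_kc_k)^{-3}$, and the endpoint terms in $1/t_k$ integrate to a logarithm. So Lemma 3(b) bounds the first sum.

For the second sum, fix $\mathbf G$ and average over $SU(2)$. By Lemma 2, a contributing pair is at distance $\lesssim1$, and each $k$ has $\lesssim1$ such partners. Let $d$ be the distance between the two points on the sphere. By (13), $d\ge\tau_k/C$. After a random rotation, $w_k$ is uniform on a sphere of area $\pi N$, and $y_k^2+y_{k'}^2$ is comparable to $y_k^2+d^2\sin^2\omega$ with $\omega$ a uniform angle. The average of the summand is therefore at most

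$$\frac{C\ell}{Nc_k^2}\int dy\int\frac{d\omega}{y^2+d^2\sin^2\omega+\delta^2}\le\frac{C\ell\log N}{N\,c_k^2\,\tau_k}.$$

Summing over $k$ by Lemma 3(b), and dividing by $N$, proves the first claim.

For the second claim, $|f_j^\sigma|$ and $|\hat f_j^\sigma|$ involve only first derivatives. They are at most $N^C\Gamma_*$, where

$$\Gamma_*=1+\int_0^Ta^{-2}ds+\sum_k(c_kt_k)^{-1}+\sum_{|x_k-x_{k'}|\le2\ell}c_k^{-1}(y_k^2+y_{k'}^2)^{-1/2}.$$

The same computations give $\langle\Gamma_*^{3/2}\rangle\le N^C$.

Outside an event of probability $N^C\delta^{1/4}$, all active points have $|y_k|\ge\delta^{1/4}$. Then change 2 has no effect, and change 3 alters the weights and their derivatives by at most $N^C\delta\,\Gamma_*$.

For change 1, the functions $\dot\eta-\dot\eta^\delta$ and $D(\eta-\eta^\delta)$ have $L^1(ds)$ norms $\lesssim\delta\int a^{-3}$ and $L^3(ds)$ norms $\lesssim(\int a^{-3})^{1/3}$. By interpolation, $|f_j^\sigma-\hat f_j^\sigma|\le N^C\delta^{1/2}(\Gamma_*+\int a^{-3})^C$ outside that event. Markov's and Hölder's inequalities now give $\langle|f_j^\sigma-\hat f_j^\sigma|\rangle\le N^C\delta^{1/C}$, with $C$ independent of $C_2$. ∎

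Expand $(1+\mathcal K)^{-1}$. Each term of $Z$ is then a chain consisting of a source $X_i$ followed by active points $k_1,\dots,k_m$. The first link is $\lesssim[i-x_{k_1}]^{-1}$, and later links decay with the inverse square of their length. Grouping times into unit intervals gives deterministic bounds for the chains, summable in $m$ at a geometric rate. For each $Y_j^\sigma$, the chains passing within $4\ell$ of time $i$ have total weight $\lesssim[i-j]^{-1}$.

The divergence of the last factor of a chain is bounded by (7). Every other derivative falls on one of the ingredients above. If $|Y|_w\le\beta_i$ whenever $|w-i|\le5\ell$, with $\beta_i$ deterministic, then Leibniz's rule, the inequality $2\Gamma_i\Gamma_{i'}\le\Gamma_i^2+\Gamma_{i'}^2$ and Lemma 6 give

$$\langle|\hat f_j^\sigma|^2\rangle\lesssim1,\qquad\langle|D_Y\hat f_j^\sigma|\rangle\lesssim\sum_i[i-j]^{-1}\beta_i .\tag{17}$$

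### D. Proof of Proposition 5

Let $\Phi(x)=N^2(\sqrt{1+x^2/N^2}-1)$. Then $|\Phi'|\le N$, $0\le\Phi''\le1$ and $\Phi(x)\ge\frac13\min(x^2,N^2)$. Take $\sigma=+$, label trajectories at time $0$, and put $S_j=\sum_{i\le j}\hat f_i^+$. We have

$$\Phi(S_j)\le\Phi(S_{j-1})+\Phi'(S_{j-1})\hat f_j^++|\hat f_j^+|^2 .\tag{18}$$

Let $\tilde S$ be obtained from $S_{j-1}$ by multiplying every $\chi_k$ by a smooth function of $x_k$ that equals $1$ below $j-3$ and $0$ above $j-2$. Then $\tilde S$ depends on the trajectory only before time $j-1$, and its terms still satisfy (17).

In $\hat f_i^+$, only chains reaching beyond time $j-3\ell$ are altered. Such a chain must contain a link from near $i$ onwards to that time, or several links covering the same distance, and these links decay with the inverse square. So the altered chains have total weight $\lesssim[j-i]^{-1}$. Hence $\langle|S_{j-1}-\tilde S|^2\rangle\lesssim1$. By (17) and Lemma 6,

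$$\langle\Phi'(S_{j-1})\hat f_j^+\rangle=\langle\Phi'(\tilde S)\operatorname{div}Y_j^+\rangle+O(L^C).$$

We now apply the Gauss–Green formula to $\Theta\,\Phi'(\tilde S)\,Y_j^+$ on each region bounded by walls. This field is bounded and has integrable divergence, and $Y_j^+$ is continuous up to each side of a generic wall point. On walls with $|x_k-j|\ge1$ its normal component vanishes. Across the other walls, both that component and $\tilde S$ are continuous, so the two boundary terms cancel.

The nongeneric points are those where an exceptional point is degenerate, or lies at an endpoint of $[0,T]$, or where two exceptional points are real. They form a semialgebraic set of real codimension at least two; for the last case, consider the orbits of $SU(2)$. They therefore contribute nothing. The term containing $\nabla\Theta$ is negligible by (8). Using (16) and (17),

$$\big|\langle\Phi'(\tilde S)\operatorname{div}Y_j^+\rangle\big|\le\langle|D_{Y_j^+}\tilde S|\rangle+1\lesssim\sum_{i,i'}[i-i']^{-1}[i-j]^{-1}\lesssim1 .$$

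Summing (18) gives $\langle\Phi(S_T)\rangle\lesssim T$.

For $\sigma=-$, reverse time. For $\sigma=0$, use the same argument with $\tilde S=S_{j-1}$, which is allowed because $Y_j^0$ is tangent to every wall. Add the three bounds and remove the regularization by Lemma 6. ∎

## VI. Proof of the theorem

Put $T=\lceil\sqrt N\theta\rceil$ and $T'=\min(T,\lfloor T_0\rfloor)$, so that $T/T'\lesssim1$. In microscopic units the claim is that $\max_{s\le\sqrt N\theta}|\zeta(s)-\zeta(0)|$ lies within a factor $N^\epsilon$ of $\sqrt T$. The expected fraction of trajectories starting outside $|z|\le(1-6\kappa)\sqrt N$ is $O(\kappa)+o(1)$, and we discard them. Let $h_0$ be a cutoff as in Sec. IV that equals $1$ on $|z|\le(1-4\kappa)\sqrt N$.

### A. Upper bound

Apply Proposition 5 to $X^{(1)}$ with $h=h_0$. By (10) and Lemma 2, its divergence differs from the real part of the displacement by $\lesssim1$, if the trajectory starts in $|z|\le(1-5\kappa)\sqrt N$. The law is invariant under multiplication by $i$ and under shifts of time. So for every $s$ and every integer $1\le t\le T'$,

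$$\frac1N\,\mathbb E\sum_\alpha\mathbf 1\{|\zeta_\alpha(s)|\le(1-5\kappa)\sqrt N\}\,|\zeta_\alpha(s+t)-\zeta_\alpha(s)|^2\lesssim t .\tag{19}$$

The truncation at $N^2$ and the factor $\Theta$ have been removed using (8) and $|\zeta_\alpha|\le\|G_1\|+\|G_2\|$.

For each dyadic scale up to $T'$, form the square root of the sum of the squared increments at that scale, each with the indicator in (19). Let $\mathcal M_\alpha$ be the sum of these quantities over scales, plus the sum of the absolute increments at the largest scale. By (19), $N^{-1}\mathbb E\sum_\alpha\mathcal M_\alpha\lesssim\sqrt T$.

If $\mathcal M_\alpha<\kappa\sqrt N/2$, induction on time shows that all the indicators equal one and that the displacement at every integer time is at most $\mathcal M_\alpha$. Lemma 2, applied in finitely many shifted windows, covers the intermediate times. By Markov's inequality, the maximal displacement is $\lesssim\sqrt T$ for all but an expected $o(N)$ of the retained trajectories.

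### B. Lower bound

Let $T''=T'-1$, so that $T''\le\sqrt N\theta$. Put $R=L^{-C_3}\sqrt{T''}$ with $C_3$ large. For small $\varepsilon$ we have $R\ge1$, since $\gamma<1/2$. Apply Proposition 5 on $[0,T'']$ to $X^{(2)}$, with

$$h=h_0\cos(\operatorname{Re}z/R)\qquad\text{and}\qquad h=h_0\sin(\operatorname{Re}z/R).$$

Suppose that a retained trajectory stays within $R$ of its starting point. By (12), the two divergences have moduli whose sum is at least

$$\frac1R\Big|\int\psi\,e^{i\operatorname{Re}\zeta/R}\,|\dot\zeta|^2ds\Big|-C\ \ge\ \frac1{2R}\int\psi\,|\dot\zeta|^2ds-C .$$

Given $G(s)$, the variable $g'$ is a standard complex Gaussian, and $|g|\le L$ by Lemma 1(a). Thus, for all but an expected $o(N)$ retained trajectories, $|\dot\zeta|\ge L^{-2}$ during at least half of the time. For these trajectories the last integral is at least $L^{-4}T''/3$.

By Proposition 5 and Markov's inequality, the expected fraction of retained trajectories that stay within $R$ is at most

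$$L^CR^2/T''+o(1)=L^{C-2C_3}+o(1)\longrightarrow0 .$$

Choose $\varepsilon$ small compared with $\epsilon$, let $N\to\infty$, and then let $\kappa\to0$. This proves the theorem. ∎

## VII. Implications

### A. Sensitivity to finite perturbations

The first-order result of [1] shows that the initial speed under the perturbation $J_1+tJ_2$ is of order one. Now $J_1+tJ_2=\sqrt{1+t^2}\,J(\arctan t)$. The theorem therefore shows that, for all but an expected $o(N)$ eigenvalues,

$$\sup_{t\ge0}\Big|\frac{\lambda_\alpha(J_1+tJ_2)}{\sqrt{1+t^2}}-\lambda_\alpha(J_1)\Big|=N^{-1/4+o(1)} ,$$

where eigenvalues are followed continuously in $t$. Apart from the overall dilation, each such eigenvalue remembers its initial position even when the perturbation dominates the matrix. Its excursion is nevertheless about $N^{1/4}$ eigenvalue spacings.

### B. Monodromy

Since $J(\pi)=-J(0)$, half a period defines a permutation $\sigma$ through $\lambda_\alpha(\pi)=-\lambda_{\sigma(\alpha)}(0)$. For all but an expected $o(N)$ indices,

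$$|\lambda_{\sigma(\alpha)}(0)+\lambda_\alpha(0)|\le N^{-1/4+\epsilon}.$$

The permutation thus acts on the spectrum as an approximate reflection through the origin. The monodromy of the full period moves almost every eigenvalue by at most $N^{-1/4+\epsilon}$.

## VIII. Conclusions

We have found the displacement exponent for the eigenvalues of (1), from just above the microscopic angle up to a full period. Eigenvector overlaps enter in two ways. Their inverse-square decay in the parameter makes the effect of a local perturbation on distant level crossings summable, which gives the upper bound. Harmonicity of the eigenvalue makes its gradient an almost divergence-free current, with transport rate $O_{\alpha\alpha}/N$, which gives the lower bound.

The theorem concerns the complex Gaussian ensemble and almost all eigenvalues, and it holds up to factors $N^{o(1)}$. Its lower bound is for the maximal displacement, not for the displacement at a prescribed angle. We have not proved that a diffusion constant exists, or that trajectories converge to a diffusion process.

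## References

[1] B. Mehlig and J. T. Chalker, J. Math. Phys. **41**, 3233 (2000); cond-mat/9906279.

[2] J. Ginibre, J. Math. Phys. **6**, 440 (1965); M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004).

[3] P. Bourgade and G. Dubach, Probab. Theory Relat. Fields **177**, 397 (2020).

[4] Y. V. Fyodorov, Commun. Math. Phys. **363**, 579 (2018).

[5] M. Osman, arXiv:2409.16144.

[6] G. Cipolloni, L. Erdős, J. Henheik and D. Schröder, arXiv:2301.03549, Theorems 2.2 and 2.6.

[7] Y. V. Fyodorov and B. Lacroix-A-Chez-Toine, arXiv:2606.20824; Y. V. Fyodorov, arXiv:2609.13434.

[8] G. Vianna, arXiv:2608.27641.

[9] B. Shapiro and K. Zarembo, arXiv:1603.03307; T. Grøsfjeld, B. Shapiro and K. Zarembo, arXiv:1806.08732; B. Shapiro, arXiv:2604.25785.

[10] O. Bohigas, J. X. De Carvalho and M. P. Pato, arXiv:1210.7753; C. Vargas, arXiv:2503.17178.

[11] T. J. Lyons and W. Zheng, Astérisque **157–158**, 249 (1988).

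[12] H. Spohn, J. Stat. Phys. **59**, 1227 (1990).

[13] W. A. Veech, Ann. of Math. **148**, 895 (1998).

[14] P. Bourgade, H.-T. Yau and J. Yin, Probab. Theory Relat. Fields **159**, 545 (2014).

[15] S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).

[16] P. Śniady, J. Funct. Anal. **193**, 291 (2002).
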